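# Randomised exploration is optimistic up to its prediction error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille, Janz and Pike-Burke (2025) proved that randomised exploration without posterior inflation has regret $O(d\sqrt n\log n)$ in $d$-dimensional linear bandits with smooth, strongly convex action sets. We give a short, self-contained proof of their theorem. A reflection argument shows that the sampled model is often optimistic up to a multiple of the least-squares prediction error at the action played, and these errors have a small sum of squares. No lower bound on the design matrix is needed. The resulting bound is also stronger: it has no burn-in term and depends more mildly on the moments of the perturbations.

## 1 Introduction

A bandit learner must collect reward while learning which actions provide it. Randomised algorithms, such as that of Thompson (1933), do this by perturbing an estimate of the unknown model and playing the best action for the perturbed model. The classical frequentist analysis in linear bandits asks that the perturbed model be optimistic with constant probability, meaning that its optimal value is at least the true one. Securing this requires inflated perturbations and costs a factor of $\sqrt d$.

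Abeille, Janz and Pike-Burke (2025), henceforth AJP, showed that inflation is unnecessary when the action set is smooth and strongly convex. They separate the rounds according to whether optimism is likely, and prove that the rounds in which it is unlikely make the design matrix grow in every direction. This takes two separate per-round regret bounds, a change-of-geometry lemma, a covering argument and a self-bounding inequality for the width of the confidence set.

We show that it suffices to consider one direction per round, that of the current estimation error. Along this direction, curvature bounds the lack of optimism by the prediction error at the action played. A classical least-squares recursion then bounds the sum of the squared prediction errors. All rounds are treated alike, and all concentration is for scalar processes.

## 2 Related work

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) obtain $\widetilde O(d^{3/2}\sqrt n)$ regret with inflated perturbations. We start from the regret decomposition of the latter, and share their strategy of using favourable samples to bound a quantity determined by the past.

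The closest work is AJP, to whom the theorem and its assumptions are due. We also take from them the idea of applying strong convexity to two samples that differ in one coordinate of the perturbation. They resample that coordinate, in an arbitrary direction, to bound the information gained from below. We reflect it, in the direction of the estimation error, to bound the regret directly.

Two later analyses also proceed through the growth of the design matrix. Güçlü, Bose and Birge (2026) treat variants of Thompson sampling and UCB on the unit sphere, for large horizons and parameters bounded away from zero. Ben Yahmed et al. (2026) treat LinUCB with an arbitrary width under AJP's geometric assumption, using a capped spectral potential. One of their steps compares two opposite perturbations along the least explored direction. Other work changes the algorithm. Kitamura, Liu and Szepesvári (2026) use both signs of the perturbation to select an action, and Gopalan (2026) freezes the sampling mean in stages to obtain $O(d\sqrt n)$ expected regret on general compact sets. The main results of these papers do not imply AJP's theorem, and we know of no other proof of it.

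Controlling regret by squared prediction errors is familiar from Russo and Van Roy (2016) and Foster and Rakhlin (2020). The least-squares recursion we use goes back at least to Lai and Wei (1982). See Wei (1987) for accumulated prediction errors, and Dani, Hayes and Kakade (2008) for the recursion's use in bandits. Our Lemma 3 is a time-uniform version of that classical argument, closely related to the confidence bound of Abbasi-Yadkori, Pál and Szepesvári (2011).

## 3 Problem setting and notation

Let $\mathcal X$ be a closed subset of the Euclidean unit ball of $\mathbb R^d$, and let $\theta_\star$ be unknown, with $\|\theta_\star\|\le R$. In round $t\ge1$ the learner plays $X_t\in\mathcal X$ and observes $Y_t=\langle X_t,\theta_\star\rangle+\varepsilon_t$. With $x_\star$ an optimal action, the regret is

$$
R_n=\sum_{t=1}^n r_t,\qquad r_t=\langle x_\star-X_t,\theta_\star\rangle\in[0,2R].
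$$

**Least squares.** For $\lambda\ge1$, $\delta\in(0,1)$ and $t\ge0$, put

$$
V_t=\lambda I+\sum_{i=1}^tX_iX_i^{\mathsf T},\qquad \hat\theta_t=V_t^{-1}\sum_{i=1}^tY_iX_i,\qquad \Gamma_t=\log\frac{\det V_t}{\lambda^d}.
$$

With $S>0$ the noise scale specified below, define the nondecreasing widths

$$
\beta_t=R\sqrt\lambda+S\sqrt{2\log(1/\delta)+\Gamma_t}.
$$

**Probability.** Let $\mathbb F_t$ contain everything observed or drawn by the end of round $t$, and let $\mathbb E_t$ denote expectation given $\mathbb F_t$. Let $\mathbb G_t$ be generated by $\mathbb F_{t-1}$ and the learner's randomness in round $t$, so that $X_t$ is $\mathbb G_t$-measurable. The noise satisfies

$$
\mathbb E[\exp(s\varepsilon_t)\mid\mathbb G_t]\le\exp(s^2S^2/2)\quad\text{for all }s\in\mathbb R.
$$

**Other notation.** We write $\|v\|_B^2=\langle v,Bv\rangle$ and $y_+=y\vee0$. The symbol $\lesssim$ hides only universal constants. The Bregman divergence of a differentiable function $f$ is $D_f(\theta',\theta)=f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle$.

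## 4 A regret bound for randomised exploration

Both assumptions in this section are those of AJP.

### 4.1 The algorithms and their perturbations

In round $t$ the learner draws $\eta_t$ independently of $\mathbb F_{t-1}$ and, breaking ties in any measurable way, sets

$$
\theta_t=\hat\theta_{t-1}+V_{t-1}^{-1/2}\eta_t,\qquad X_t\in\operatorname*{arg\,max}_{x\in\mathcal X}\langle x,\theta_t\rangle.
$$

**Assumption 1.** Each $\eta_t$ is rotationally invariant, that is, its law is preserved by orthogonal maps. For some $K\ge1$, all $t$ and all unit vectors $u$,

$$
1\le\mathbb E\langle u,\eta_t\rangle^2\le K^2\qquad\text{and}\qquad\mathbb E\langle u,\eta_t\rangle^4\le K^4.
$$

### 4.2 The action set: smoothness and strong convexity

Let $J(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$ be the support function of $\mathcal X$.

**Assumption 2.** The set $\mathcal X$ contains a neighbourhood of the origin, $J^2$ is differentiable, and for some norm $\|\cdot\|_*$ and constants $m,M>0$,

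$$
\frac m2\|\theta'-\theta\|_*^2\le D_{J^2}(\theta',\theta)\le\frac M2\|\theta'-\theta\|_*^2\quad\text{for all }\theta,\theta'\in\mathbb R^d.
$$

In particular, $J\ge0$ and $\kappa:=M/m\ge1$.

### 4.3 Main result and discussion

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\lambda\ge1$, $\delta\in(0,1)$ and $\|\theta_\star\|\le R$, and let Assumptions 1 and 2 hold. Then, with probability at least $1-\delta$, simultaneously for all $n\ge1$,*

$$
R_n\le C\left\{\frac Mm\,\beta_n^2\sqrt n+K^3(\beta_n\vee K\sqrt d)\sqrt{n\Big(d\log\big(1+\tfrac n{d\lambda}\big)+\log\tfrac1\delta\Big)}\right\}.
$$

**Comparison with the original bound.** Under the same hypotheses, and with the same $\beta_n$, AJP bound $R_n$ by a universal constant times

$$
\begin{aligned}
&\frac MmK(\beta_n^2\vee K^2d)\sqrt n+K^4(\beta_n\vee K\sqrt d)\sqrt{n\Big(d\log\big(1+\tfrac n{d\lambda}\big)+\log\tfrac1\delta\Big)}\\
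&\qquad+dR(\beta_n^2\vee K^2d)K^2\frac{M^2}{m^2}\log(\mathrm e dn/\delta)\log(1+n).
\end{aligned}
$$

Since $K\ge1$, the two terms of Theorem 1 are at most the first two terms here. Theorem 1 therefore implies their theorem and shows that the third term can be dropped.

**On the proof technique.** A lower bound on $V_n$ must hold in directions that are only identified at time $n$, which is why AJP need concentration uniformly over directions. The direction we use in round $t$ is determined before $\eta_t$ is drawn, and it is used in that round only. No such uniformity is needed.

## 5 Proof of main result

We use the following notation for the estimation error, its size, and the *shortfall* of the estimated optimal value:

$$
e_t=\theta_\star-\hat\theta_t,\qquad b_t=\|e_t\|_{V_t},\qquad\Delta_t=\big(J(\theta_\star)-J(\hat\theta_t)\big)_+\in[0,R].
$$

The prediction error and the squared width at the action played are

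$$
\rho_t=\langle X_t,e_{t-1}\rangle,\qquad q_t=\|X_t\|_{V_{t-1}^{-1}}^2\in[0,1].
$$

### 5.1 Regret decomposition

Since $J(\theta_t)=\langle X_t,\theta_t\rangle$, the Cauchy–Schwarz inequality gives

$$
r_t=J(\theta_\star)-J(\theta_t)+\langle X_t,\theta_t-\theta_\star\rangle\le J(\theta_\star)-J(\theta_t)+(b_{t-1}+\|\eta_t\|)\sqrt{q_t}.
$$

The perturbation is centred, so $\mathbb E_{t-1}J(\theta_t)\ge J(\hat\theta_{t-1})$ by Jensen's inequality. Using also $\mathbb E\|\eta_t\|^2\le K^2d$, we obtain

$$
\mathbb E_{t-1}r_t\le\Delta_{t-1}+(b_{t-1}+K\sqrt d)\sqrt{\mathbb E_{t-1}q_t}.\tag{1}
$$

The elliptical potential lemma will handle the last term, so our task is to bound the shortfalls.

### 5.2 Relating the shortfall to the prediction error

The following lemma is the only place where curvature is used.

**Lemma 2 (Reflection lemma).** *For each $t\ge1$ there is a $\mathbb G_t$-measurable weight $w_t\in[0,4K^4]$ with $\mathbb E_{t-1}w_t\ge1/8$ such that*

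$$
\sqrt{w_t}\,\Delta_{t-1}\le4\kappa b_{t-1}|\rho_t|+2K^4\sqrt{dq_t}.
$$

The proof is in Appendix B. We split $\eta_t$ into the coordinate $Z$ that moves $\theta_t$ along $e_{t-1}$ and an orthogonal remainder. For at least one of the four ways of assigning signs to these two parts,

$$
|Z|\big(J(\theta_\star)-J(\theta_t)\big)\le4\kappa b_{t-1}|\rho_t|.
$$

This is optimism up to the prediction error. The weight equals $Z^2$ when the signs are favourable and the perturbation is not too large, and is zero otherwise.

### 5.3 Bounding the sum of the prediction errors

A single supermartingale controls both $b_t$ and $\rho_t$, however the actions are chosen.

**Lemma 3 (Prediction error lemma).** *With probability at least $1-\delta^2$,*

$$
b_n^2+\frac14\sum_{t=1}^n\rho_t^2\le4\beta_n^2\qquad\text{for all }n\ge0.\tag{2}
$$

The proof, in Appendix C, expands $b_t^2-b_{t-1}^2$ and keeps the negative multiple of $\rho_t^2$ that appears.

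### 5.4 Combining the bounds

Let $L=\log(6/\delta)$. Apply the scalar Chernoff bound (Lemma 4, Appendix A) to the sequences $w_t\Delta_{t-1}^2\in[0,4K^4R^2]$, $q_t\in[0,1]$ and $r_t\in[0,2R]$. Noting that $\mathbb E_{t-1}[w_t\Delta_{t-1}^2]\ge\Delta_{t-1}^2/8$, we find that each of the following holds for all $n$ with probability at least $1-\delta/6$:

$$
\begin{aligned}
\frac18\sum_{t=1}^n\Delta_{t-1}^2&\le2\sum_{t=1}^nw_t\Delta_{t-1}^2+8K^4R^2L,\\
\sum_{t=1}^n\mathbb E_{t-1}q_t&\le2\sum_{t=1}^nq_t+2L,\\
R_n&\le2\sum_{t=1}^n\mathbb E_{t-1}r_t+2RL.
\end{aligned}\tag{3}
$$

Suppose that (2) and (3) hold. Square the inequality of Lemma 2 and sum over rounds. By (2) and the elliptical potential bound $\sum_{t\le n}q_t\le2\Gamma_n$ (Lemma 5),

$$
\begin{aligned}
\sum_{t=1}^n\Delta_{t-1}^2&\lesssim\kappa^2\beta_n^2\sum_{t=1}^n\rho_t^2+K^8d\sum_{t=1}^nq_t+K^4R^2L\\
&\lesssim\kappa^2\beta_n^4+K^8d\,\Gamma_n+K^4R^2L.
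\end{aligned}
$$

Because $R_n\le2Rn$, the term $2RL$ in (3) may be replaced by $2R\min(n,L)\le2R\sqrt{nL}$. Summing (1) and applying Cauchy–Schwarz over rounds now gives

$$
\begin{aligned}
R_n&\lesssim\sqrt n\left\{\kappa\beta_n^2+K^4\sqrt{d\,\Gamma_n}+K^2R\sqrt L+(\beta_n+K\sqrt d)\sqrt{\Gamma_n+L}\right\}\\
&\lesssim\kappa\beta_n^2\sqrt n+K^3(\beta_n\vee K\sqrt d)\sqrt{n\big(d\log(1+n/(d\lambda))+L\big)}.
\end{aligned}\tag{4}
$$

The last step uses $R\le\beta_n$, $K\ge1$ and the bound on $\Gamma_n$ in Lemma 5.

If $\delta\le1/2$, the total failure probability is at most $\delta^2+\delta/2\le\delta$, and $L\le4\log(1/\delta)$. Thus (4) proves Theorem 1. The case $\delta>1/2$ needs only different bookkeeping, given in Appendix D. ∎

## 6 Conclusion

On a smooth, strongly convex action set, an estimate that undervalues the problem is exposed by the actions sampled around it: these often have a large prediction error or a large width. Least squares limits the sum of squares of both quantities. These two facts prove AJP's theorem, without its burn-in term.

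## Appendix A: Standard tools

Ville's inequality states that a nonnegative supermartingale with initial value at most one ever reaches a level $y>0$ with probability at most $1/y$.

**Lemma 4 (Scalar Chernoff bound).** *Let $B,L>0$ and let $\alpha_t\in[0,B]$ be adapted to $(\mathbb F_t)$. Each of the following holds for all $n$ with probability at least $1-\exp(-L)$:*

$$
\sum_{t=1}^n\mathbb E_{t-1}\alpha_t\le2\sum_{t=1}^n\alpha_t+2BL,\qquad\sum_{t=1}^n\alpha_t\le2\sum_{t=1}^n\mathbb E_{t-1}\alpha_t+BL.
$$

*Proof.* For $y\in[0,1]$ we have $\exp(-y)\le1-y/2$ and $\exp(y)\le1+2y$. Hence

$$
\exp\Big\{\frac1B\sum_{t=1}^n\big(\tfrac12\mathbb E_{t-1}\alpha_t-\alpha_t\big)\Big\}\qquad\text{and}\qquad\exp\Big\{\frac1B\sum_{t=1}^n\big(\alpha_t-2\mathbb E_{t-1}\alpha_t\big)\Big\}
$$

are supermartingales. Apply Ville's inequality. ∎

**Lemma 5 (Elliptical potential).** *We have $\Gamma_t-\Gamma_{t-1}=\log(1+q_t)$ and*

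$$
\sum_{t=1}^nq_t\le2\Gamma_n\le2d\log(1+n/(d\lambda)).
$$

*Proof.* The identity is the determinant formula for a rank-one update. The first inequality follows from $q\le2\log(1+q)$ on $[0,1]$. The second is the AM–GM inequality for the eigenvalues of $V_n$, whose sum is at most $d\lambda+n$. ∎

## Appendix B: Proof of the reflection lemma (Lemma 2)

We first prove a deterministic fact about $J$ along a line.

**Lemma 6.** *Let $a,v\in\mathbb R^d$ and $s\in\mathbb R$. Put $\theta=a+sv$, and let $x\in\mathcal X$ maximise $\langle x,\theta\rangle$. If $J(a-sv)\le J(\theta)$, then*

$$
|s|\big(J(a+v)-J(\theta)\big)\le4\kappa|\langle x,v\rangle|.
$$

*Proof.* If $|s|\ge1$, then $a+v$ lies on the segment joining $a-sv$ and $a+sv$, so the left side is nonpositive by convexity. We may therefore assume that $0<|s|<1$ and $v\ne0$.

Since $J\ge0$, every $\theta'\in\mathbb R^d$ satisfies

$$
J^2(\theta')-J^2(\theta)\ge2J(\theta)\big(J(\theta')-J(\theta)\big)\ge2J(\theta)\langle x,\theta'-\theta\rangle.\tag{5}
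$$

In particular, $\nabla J^2(\theta)=2J(\theta)x$. Strong convexity, with $\theta'=a-sv=\theta-2sv$, gives

$$
2ms^2\|v\|_*^2\le J^2(a-sv)-J^2(\theta)+4sJ(\theta)\langle x,v\rangle\le4|s|J(\theta)|\langle x,v\rangle|.\tag{6}
$$

This also shows that $J(\theta)>0$. Now take $\theta'=a+v=\theta+(1-s)v$, and note that $|1-s|\le2$. Using (5), smoothness and (6) in turn,

$$
\begin{aligned}
2J(\theta)\big(J(a+v)-J(\theta)\big)&\le J^2(a+v)-J^2(\theta)\\
&\le4J(\theta)|\langle x,v\rangle|+2M\|v\|_*^2\\
&\le4J(\theta)|\langle x,v\rangle|\,(1+\kappa/|s|).
\end{aligned}
$$

Multiply by $|s|/(2J(\theta))$ and use $|s|+\kappa\le2\kappa$. ∎

*Proof of Lemma 2.* Condition on $\mathbb F_{t-1}$. Drop the index $t-1$ from $V,\hat\theta,e,b,\Delta$ and $\mathbb E$, and write $\eta=\eta_t$. If $e=0$, then $\Delta=0$ and we take $w_t=1$. Otherwise $u=V^{1/2}e/b$ is a unit vector, and we decompose $\eta=Zu+\zeta$ with $\zeta\perp u$. Setting $a=\hat\theta+V^{-1/2}\zeta$ and $s=Z/b$, we have

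$$
\theta_t=a+se,\qquad a+e=\theta_\star+V^{-1/2}\zeta.
$$

Define the events

$$
\begin{aligned}
A&=\big\{\langle x_\star,V^{-1/2}\zeta\rangle\ge0\ \text{ and }\ J(a-se)\le J(a+se)\big\},\\
H&=\big\{Z^2+\|\eta\|^2/d\le4K^4\big\},
\end{aligned}
$$

and let $w_t=Z^2\mathbf 1_{A\cap H}$. This weight is $\mathbb G_t$-measurable and lies in $[0,4K^4]$.

*The mean of the weight.* The four maps $(Z,\zeta)\mapsto(\pm Z,\pm\zeta)$ are orthogonal, so they preserve the law of $\eta$. They also preserve the value of $Z^2\mathbf 1_H$. At least one of the four images of any point lies in $A$: choose the sign of $\zeta$ to meet the first condition, and then the sign of $Z$ to meet the second. Therefore

$$
4\,\mathbb Ew_t\ge\mathbb E[Z^2\mathbf 1_H]\ge\mathbb EZ^2-\frac{\mathbb E\big[Z^2(Z^2+\|\eta\|^2/d)\big]}{4K^4}\ge1-\frac{2K^4}{4K^4}=\frac12.
$$

Here we used that $\mathbb E[Z^2\langle u',\eta\rangle^2]\le K^4$ for every unit vector $u'$, by Cauchy–Schwarz and Assumption 1.

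*The bound on the shortfall.* The claim is trivial outside $A\cap H$, so suppose that both events occur. The first condition in $A$ gives $J(a+e)\ge\langle x_\star,a+e\rangle\ge J(\theta_\star)$. The second allows us to apply Lemma 6 with $v=e$ and $x=X_t$. Together they yield

$$
|Z|\big(J(\theta_\star)-J(\theta_t)\big)\le4\kappa b|\rho_t|.
$$

Moreover,

$$
J(\theta_t)=\langle X_t,\hat\theta\rangle+\langle X_t,V^{-1/2}\eta\rangle\le J(\hat\theta)+\|\eta\|\sqrt{q_t}.
$$

Hence $|Z|\Delta\le4\kappa b|\rho_t|+|Z|\|\eta\|\sqrt{q_t}$. Finally, on $H$,

$$
|Z|\|\eta\|\le\tfrac12\sqrt d\,\big(Z^2+\|\eta\|^2/d\big)\le2K^4\sqrt d.\qquad∎
$$

## Appendix C: Proof of the prediction error lemma (Lemma 3)

Let $h=\|X_t\|_{V_t^{-1}}^2$. By the Sherman–Morrison formula, $h=q_t/(1+q_t)\le1/2$. The definition of $\hat\theta_t$ gives $e_t=e_{t-1}-(\rho_t+\varepsilon_t)V_t^{-1}X_t$. Expanding the squared $V_t$-norm and using $\|e_{t-1}\|_{V_t}^2=b_{t-1}^2+\rho_t^2$, we get

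$$
b_t^2-b_{t-1}^2=-(1-h)\rho_t^2-2(1-h)\rho_t\varepsilon_t+h\varepsilon_t^2.\tag{7}
$$

If $\xi$ is $1$-subgaussian and $g$ is an independent standard Gaussian, then for $y\in\mathbb R$ and $c\in[0,1)$,

$$
\begin{aligned}
\mathbb E\exp(y\xi+c\xi^2/2)&=\mathbb E\exp\big((y+\sqrt c\,g)\xi\big)\\
&\le\mathbb E\exp\big((y+\sqrt c\,g)^2/2\big)=\frac1{\sqrt{1-c}}\exp\Big(\frac{y^2}{2(1-c)}\Big).
\end{aligned}
$$

Apply this conditionally on $\mathbb G_t$, with $\xi=\varepsilon_t/S$, $y=-(1-h)\rho_t/(2S)$ and $c=h/2$. Since $1-c\ge\sqrt{1-h}\ge1-h$, equation (7) gives

$$
\begin{aligned}
\mathbb E\Big[\exp\Big(\frac{b_t^2-b_{t-1}^2}{4S^2}\Big)\,\Big|\,\mathbb G_t\Big]&\le(1-h)^{-1/4}\exp\Big(-\frac{(1-h)\rho_t^2}{4S^2}+\frac{(1-h)\rho_t^2}{8S^2}\Big)\\
&\le(1+q_t)^{1/4}\exp\Big(-\frac{\rho_t^2}{16S^2}\Big).
\end{aligned}
$$

By the identity in Lemma 5, the process

$$
U_n=\exp\left\{\frac1{4S^2}\Big(b_n^2+\frac14\sum_{t=1}^n\rho_t^2-\lambda R^2\Big)-\frac{\Gamma_n}4\right\}
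$$

therefore satisfies $\mathbb E[U_t\mid\mathbb G_t]\le U_{t-1}$. Also $U_0\le1$, because $b_0^2=\lambda\|\theta_\star\|^2$. By Ville's inequality, with probability at least $1-\delta^2$ we have $U_n<\delta^{-2}$ for all $n$. On that event,

$$
b_n^2+\frac14\sum_{t=1}^n\rho_t^2\le\lambda R^2+S^2\big(\Gamma_n+8\log(1/\delta)\big)\le4\beta_n^2.\qquad∎
$$

## Appendix D: The case $\delta>1/2$

Section 5.4 used $\delta\le1/2$ only for the union bound and to replace $L$ by $\log(1/\delta)$. The following arguments serve these two purposes for every $\delta\in(0,1)$.

*The probability of (2) and (3).* Let $N_t$ be the average of the three supermartingales from Lemma 4 that give (3). Then $N_0=1$ and $N_t$ is $\mathbb G_t$-measurable. Define

$$
\Phi_t=(1-\delta^2U_t)_+\,(1-\delta N_t/2)_+\in[0,1].
$$

Jensen's inequality, applied first given $\mathbb G_t$ and then given $\mathbb F_{t-1}$, shows that $\Phi_t$ is a submartingale. Let $\tau$ be the first time that it vanishes. For every $n$, optional stopping gives

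$$
\mathbb P(\tau>n)\ge\mathbb E\Phi_{n\wedge\tau}\ge\Phi_0\ge(1-\delta^2)(1-\delta/2)\ge1-\delta.
$$

Thus $\tau=\infty$ with probability at least $1-\delta$. On that event, $U_t$ stays below $\delta^{-2}$ and each of the three supermartingales stays below $6/\delta$. So (2) and (3) hold, and hence so does (4).

*Replacing $L$.* Write $\ell_n=d\log(1+n/(d\lambda))$, and note that $\ell_n\ge\log(1+n/\lambda)$. If $n\ge\lambda$, then $\ell_n\ge\log2$, so $\ell_n+L\le4\ell_n+\log(1/\delta)$ and (4) gives the bound of Theorem 1. If $n<\lambda$, then $\ell_n\ge n/(2\lambda)$, and that bound holds deterministically because

$$
R_n\le2Rn\le2R\sqrt{2\lambda n\ell_n}\le3\beta_n\sqrt{n\ell_n}.\qquad∎
$$
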